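# One Ranking for All Horizons: An Asymptotic Competitive Ratio of 0.766 for I.I.D. Online Bipartite Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximum-cardinality online bipartite matching with i.i.d. arrivals from a known distribution. A *ranking policy* orders the offline nodes in advance and gives each arrival its first available neighbor. We prove that every instance has a single order whose expected value is at least 0.766 times the expected offline optimum, minus an absolute constant, simultaneously for every number of arrivals. Earlier guarantees for ranking policies were below 0.7, and no policy of any kind can guarantee more than 0.821. Such an order is found, with probability above one half, by sorting the coordinates of a uniformly random point in a polytope associated with the dual of the max-flow relaxation. The analysis rests on an exact formula, valid on every graph, for the joint law of this policy's matching times under Poisson arrivals.

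## 1 Introduction

In online bipartite matching, a set of *ads* is known in advance. *Impressions* arrive one at a time, and each must be assigned to a compatible unused ad or lost. The simplest way to run such a system is to sort the ads once and always use the first one that fits. Karp, Vazirani and Vazirani [16] showed that a uniformly random order has the optimal competitive ratio, $1-1/e$, against an adversary.

When impressions are drawn i.i.d. from a known distribution, Feldman et al. [11] showed that better ratios are possible. Later work reached 0.7299 for integral arrival rates [14, 5] and 0.716 in general [13]. Recently, Dütting, Feldman and Molina [9] obtained $1-e^{1-e}\approx0.8206$, which matches the upper bound of Chierichetti et al. [6] for general rates. Their efficient policy solves a new flow problem after every match.

Much less is known about a fixed order. Torrico, Ahmed and Toriello [22] derived rankings from optimal dual solutions of linear relaxations and found that they perform very well in experiments. Their guarantee, however, is the ratio $1-1/e$ shared by all rankings. A uniformly random order does better [15], with a ratio of at least 0.696 [17]. That bound holds more generally for random-order arrivals, where a rank-based algorithm now achieves 0.698 [20]. None of these analyses profits from knowing the distribution. It has thus been unclear how much of the advantage of a known distribution can be stored in one permutation.

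- Our **first contribution** is a ranking policy that can be solved exactly on every graph. We sort the ads by a *uniformly random* point of a dual polytope, instead of an optimal one, and call the result the *volume ranking*. Under Poisson arrivals, the times at which the ads are matched have an explicit log-concave density (Theorem 4.2).

- Our **second contribution** is a performance guarantee for the cardinality objective (Theorem 5.3). There is an absolute constant $K$ such that every graph has a ranking $\sigma$ with
$$\mathrm{ALG}_T(\sigma)\ \ge\ 0.766\,\mathrm{OPT}_T-K\qquad\text{for all }T\ge1 .$$
Here $T$ is the number of arrivals, and $\mathrm{ALG}_T(\sigma)$ and $\mathrm{OPT}_T$ are the expected values of the ranking policy and of the offline optimum. The volume ranking has this property with probability at least 0.58, and it can be sampled approximately in polynomial time. We also show that when ads come in groups of at least $B$ copies, it attains in expectation the best worst-case ratio to the max-flow relaxation that any policy can have (Theorem 5.4).

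To our knowledge, the ratio 0.766 exceeds every guarantee on general graphs proved before [9], even for fully adaptive policies. It does not reach the adaptive optimum $1-e^{1-e}$.

The distribution of the volume ranking is known in queueing theory. It is the product form of order-independent queues [2] and of the longest-idle-server rule [1], and Bonald and Comte [4] showed that it averages to the allocation called balanced fairness. Theorem 4.2 is a transient version of the partial balance identity behind those results. Our upper bound on the offline optimum is a consequence of the Poisson–exponential duality of [9], although we prove it directly. What is new is the use of this distribution as a static matching policy, and its comparison with the offline optimum.

Section 2 describes the model, and Section 3 derives the upper bounds. Section 4 defines and solves the policy, Section 5 proves the guarantees, and Section 6 lists open questions.

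## 2 Model Description and Formulation

We follow the notation of [22]. The graph has a set $N$ of $n$ impression types, a set $V$ of $m$ ads, and edges $E\subseteq N\times V$. Neighborhoods are denoted by $\Gamma$, and we assume without loss of generality that no ad is isolated. Each of $T$ impressions independently has a uniformly random type; duplicating types covers every rational distribution.

A *ranking* $\sigma$ is an ordering of $V$. Its policy matches each impression to the first available compatible ad, if there is one. Let $\mathrm{ALG}_T(\sigma)$ be the policy's expected number of matches, and let $\mathrm{OPT}_T$ be the expected size of a maximum matching in the realized graph. The max-flow relaxation is

$$\mathrm{LP}_T=\max_{z\ge0}\Big\{\sum_{(i,j)\in E}z_{ij}\ :\ \sum_{j\in\Gamma(i)}z_{ij}\le \frac Tn\ \ (i\in N),\quad \sum_{i\in\Gamma(j)}z_{ij}\le1\ \ (j\in V)\Big\}.$$

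The value of the optimal online policy lies between $\mathrm{ALG}_T(\sigma)$ and $\mathrm{OPT}_T$, and $\mathrm{OPT}_T\le \mathrm{LP}_T$. Our guarantees therefore also hold relative to the optimal online policy.

For $S\subseteq V$ let $f(S)=|\Gamma(S)|/n$, and for $p\in\mathbb R^V_+$ let

$$\Lambda(p)=\frac1n\sum_{i\in N}\max_{j\in\Gamma(i)}p_j=\int_0^\infty f(\{j:p_j>\tau\})\,d\tau, \tag{1}$$

where an empty maximum is zero. Write the dual variable of ad $j$ as $1-p_j$ and eliminate the dual variables of the types. This gives

$$\mathrm{LP}_T=\min_{p\in[0,1]^V}\Big\{T\Lambda(p)+\sum_{j\in V}(1-p_j)\Big\}. \tag{2}$$

The cover ranking of [22] sorts the ads in decreasing order of an optimal $p$.

For the analysis, we let impressions arrive indefinitely at the points of a unit-rate Poisson process. Let $M_\sigma(t)$ be the expected number of matches that $\sigma$ makes by time $t$. Let $\nu(t)$ be the expected size of a maximum matching on the arrivals up to time $t$. The following comparison is standard.

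**Lemma 2.1.** *For every integer $T\ge1$ and every ranking $\sigma$,*
$$\mathrm{ALG}_T(\sigma)\ge M_\sigma(T),\qquad \nu(T)\ge\Big(1-\frac1{\sqrt{2\pi T}}\Big)\mathrm{OPT}_T .$$

*Proof.* Let $D$ be Poisson with mean $T$. When $S$ is the set of available ads, the next arrival is matched with probability $f(S)$. Since $S$ only shrinks, $\mathrm{ALG}_k(\sigma)$ is concave in $k$. Jensen's inequality gives $M_\sigma(T)=\mathbb E[\mathrm{ALG}_D(\sigma)]\le \mathrm{ALG}_T(\sigma)$.

For $k\le T$, restricting an optimal matching to $k$ randomly chosen arrivals shows that $\mathrm{OPT}_k\ge (k/T)\mathrm{OPT}_T$. For $k\ge T$ we have $\mathrm{OPT}_k\ge\mathrm{OPT}_T$. Hence
$$\nu(T)\ge\mathbb E[\min\{1,D/T\}]\,\mathrm{OPT}_T=\big(1-e^{-T}T^T/T!\big)\,\mathrm{OPT}_T,$$
and Stirling's bound completes the proof. □

## 3 Upper Bounds from Random Covers

Every set $R\subseteq V$ defines a node cover, and (2) gives $\mathrm{LP}_T\le Tf(V\setminus R)+|R|$. Suppose $R$ contains each ad $j$ independently with probability $x_j$. Then the expectation of $f(V\setminus R)$ is

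$$F(x)=\frac1n\sum_{i\in N}\Big(1-\prod_{j\in\Gamma(i)}x_j\Big),$$

so $\mathrm{LP}_T\le TF(x)+\sum_jx_j$. This section gives two ways to reduce the charge $x_j$ for ad $j$.

A *group* is a maximal set of ads with the same neighborhood. We call $x\in[0,1]^V$ *symmetric* if it is constant on each group.

**Proposition 3.1.** *If every group has at least $B$ ads, then $\mathrm{LP}_T\le TF(x)+\sum_{j}x_j^B$ for every symmetric $x$.*

*Proof.* Place each whole group in $R$ independently, with probability equal to the product of $x_j$ over the group. Each $\Gamma(i)$ is a union of groups, so $\mathbb E[f(V\setminus R)]=F(x)$. Ad $j$ belongs to $R$ with probability at most $x_j^B$. □

For the offline optimum the charge can be reduced on every graph. Define

$$g(x)=\sup_{y\ge0}\{1-e^{-y}-(1-x)y\}=x+(1-x)\ln(1-x),\qquad x\in[0,1],$$

with $g(1)=1$. The next bound also follows from Theorem 3.1 and Lemma 3.2 of [9]. Our proof is an interpolation, in the spirit of Hamilton–Jacobi comparison arguments for spin glasses [19].

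**Proposition 3.2.** *For every $T>0$ and $x\in[0,1]^V$,*
$$\nu(T)\le TF(x)+\sum_{j\in V}g(x_j).$$

*Proof.* For $t\ge0$ and $y\in\mathbb R_+^V$, draw a Poisson$(t/n)$ number of impressions of each type. For each ad $j$, add a Poisson$(y_j)$ number of impressions adjacent only to $j$. All these counts are independent. Let $\nu(t,y)$ be the expected size of a maximum matching, so that
$$\nu(T,0)=\nu(T),\qquad \nu(0,y)=\sum_j(1-e^{-y_j}).$$

Call an ad *essential* if every maximum matching covers it, and let $\xi_j(t,y)$ be the probability that $j$ is essential. A new impression enlarges the maximum matching exactly when it has a neighbor that is not essential. In particular, $j$ is essential exactly when a new impression adjacent only to $j$ would add nothing. The matching number is a submodular function of the set of impressions, since it is the rank function of a transversal matroid. The event that $j$ is essential is therefore increasing in the counts.

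By Harris's inequality [12], increasing events of independent variables are positively correlated. So all ads in $\Gamma(i)$ are essential with probability at least $\prod_{j\in\Gamma(i)}\xi_j$.

The functions $\nu$ and $\xi$ are expectations of bounded functions of Poisson variables, and hence are smooth. The derivative of such an expectation in a Poisson mean is the expected effect of one more arrival. Thus
$$\frac{\partial\nu}{\partial y_j}=1-\xi_j,\qquad \frac{\partial\nu}{\partial t}\le F(\xi).$$

Define
$$a_j(t,y)=-\int_0^1\partial_jF\big(x+\theta(\xi(t,y)-x)\big)\,d\theta\ \in[0,1],$$
so that $F(\xi)=F(x)-\sum_ja_j(\xi_j-x_j)$. Let $y(\tau)$ solve $y'(\tau)=a(T-\tau,y(\tau))$ with $y(0)=0$. The right-hand side is smooth, bounded and non-negative, so the solution exists on $[0,T]$ and stays in $\mathbb R^V_+$. Along it,
$$-\frac{d}{d\tau}\nu(T-\tau,y(\tau))\le F(\xi)-\sum_ja_j(1-\xi_j)=F(x)-\sum_j(1-x_j)\,y_j'(\tau).$$
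Integrating over $[0,T]$ gives
$$\nu(T)\le TF(x)+\sum_j\Big(1-e^{-y_j(T)}-(1-x_j)\,y_j(T)\Big)\le TF(x)+\sum_jg(x_j).\qquad\square$$

To obtain a constant in closed form, we bound $g$ by a polynomial.

**Lemma 3.3.** *For $x\in[0,1]$, $g(x)\le(2x^2+x^8)/3$.*

*Proof.* Let $\Delta(x)=(2x^2+x^8)/3-g(x)$. Then $\Delta(0)=\Delta'(0)=\Delta(1)=0$, and
$$3(1-x)\Delta''(x)=1-4x+56x^6-56x^7 .$$
This polynomial has signs $+,-,+,-$ at $0,\ 0.6,\ 0.8,\ 1$. By Descartes' rule it has exactly three positive roots, which satisfy $r_1<0.6<r_2<0.8<r_3<1$.

On $[0,r_1]$ the function $\Delta$ is convex, and hence non-negative. On $[r_2,r_3]$ it is convex and lies above its tangent at $0.8$. Since $\Delta(0.8)>0.0044$ and $0<\Delta'(0.8)<0.017$, that tangent is positive on $[0.6,1]$. On $[r_1,r_2]$ and $[r_3,1]$ the function is concave with non-negative values at the endpoints. □

## 4 A Policy Derived from the Dual Polytope

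The bounds in Section 3 concern independent random sets, whereas a ranking policy generally leaves a correlated set of ads available. We now choose the ranking so that this set is an explicit mixture of independent random sets. Consider the polytope

$$P=\{p\in\mathbb R_+^V:\Lambda(p)\le1\}.$$

The *volume ranking* draws $p$ uniformly from $P$ and lists the ads in decreasing order of $p_j$. It does not depend on $T$. We also let $\mu$ be the distribution on $\mathbb R^V_+$ with density $e^{-\Lambda(p)}/Z$, where $Z$ is the normalizing constant.

**Proposition 4.1.** *The volume ranking equals $(j_1,\dots,j_m)$ with probability proportional to*
$$\prod_{k=1}^m\frac1{f(\{j_1,\dots,j_k\})}. \tag{3}$$
*Sorting a point drawn from $\mu$ gives the same distribution. It can be sampled within total variation distance $\epsilon$ in time polynomial in $n$, $m$ and $1/\epsilon$.*

*Proof.* On the cone $p_{j_1}\ge\dots\ge p_{j_m}\ge0$, use the coordinates $d_k=p_{j_k}-p_{j_{k+1}}$, with $p_{j_{m+1}}=0$. This change of variables preserves volume, and (1) gives $\Lambda(p)=\sum_kf(\{j_1,\dots,j_k\})\,d_k$. The integral of $e^{-\Lambda}$ over the cone is therefore (3), and the volume of the part of $P$ in the cone is (3) divided by $m!$.

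For the last claim, note that $[0,1]^V\subseteq P\subseteq[0,n]^V$ and that membership in $P$ is easy to test. A convex body given by a membership oracle and by inner and outer balls can be sampled almost uniformly in polynomial time [10]. □

Since $0\le\mathrm{ALG}_T(\sigma)\le\mathrm{OPT}_T$, a sampling error $\epsilon$ changes the expected value by at most $\epsilon\,\mathrm{OPT}_T$. From now on $\sigma$ is the exact volume ranking, drawn independently of the arrivals. Let $C_j$ be the time at which ad $j$ is matched under Poisson arrivals. It is finite almost surely.

**Theorem 4.2.** *The vector $C=(C_j)_{j\in V}$ has distribution $\mu$.*

*Proof.* Generate the ranking from $p\sim\mu$. For $S\subseteq V$, let $\Lambda_S(p)$ be the value of $\Lambda$ after setting the coordinates outside $S$ to zero.

Given $p$ with distinct positive coordinates, the set of available ads is a Markov chain. In state $S$, ad $j$ is matched at rate
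$$r_j(p,S)=\frac1n\Big|\Big\{i\in\Gamma(j):p_j=\max_{\ell\in\Gamma(i)\cap S}p_\ell\Big\}\Big|=\frac{\partial\Lambda_S}{\partial p_j}(p).$$
These rates sum over $j\in S$ to $f(S)$, whatever $p$ is.

Fix a vector $c$ with $0<c_{j_1}<\dots<c_{j_m}$. Put $S_k=\{j_k,\dots,j_m\}$ and $c_{j_0}=0$. By (1), the density of $C$ at $c$, given $p$, is
$$\prod_{k=1}^m r_{j_k}(p,S_k)\,e^{-f(S_k)(c_{j_k}-c_{j_{k-1}})}=e^{-\Lambda(c)}\prod_{k=1}^m r_{j_k}(p,S_k).$$
It remains to show that
$$\int_{\mathbb R^V_+} e^{-\Lambda(p)}\prod_{k=1}^m r_{j_k}(p,S_k)\,dp=1 .$$

For $j\in S$, the function $\Lambda_S$ is piecewise linear in $p_j$ and tends to infinity with it. Hence
$$\int_0^\infty r_j(p,S)\,e^{-\Lambda_S(p)}\,dp_j=e^{-\Lambda_{S\setminus j}(p)} .$$
The factor $r_{j_k}(p,S_k)$ depends only on the coordinates in $S_k$. We can therefore integrate out $p_{j_1},p_{j_2},\dots,p_{j_m}$ in turn, and we end with $e^{-\Lambda_\varnothing}=1$. □

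To expose the independence hidden in $\mu$, we restore the dual variables of the types. Let $q\in(0,\infty)^N$ have density

$$\varphi(q)\ \propto\ \exp\Big(-\frac1n\sum_{i\in N}q_i\Big)\prod_{j\in V}A_j(q),\qquad\text{where } A_j=A_j(q)=\min_{i\in\Gamma(j)}q_i . \tag{4}$$

Write $X_j(t)=\min\{1,t/A_j\}$. The vector $X(t)$ is always symmetric. Let $M(t)=\mathbb E_\sigma[M_\sigma(t)]$.

**Proposition 4.3.** *The vector $C$ has the same law as $(U_jA_j)_{j\in V}$, where the $U_j$ are uniform on $[0,1]$ and independent of each other and of $q$. Consequently,*
$$M(t)=\sum_{j}\mathbb E[X_j(t)]\quad\text{for all }t\ge 0, \tag{5}$$
$$\mathbb E[F(X(\tau))]=\sum_j\mathbb E\Big[\frac{\mathbf 1\{\tau<A_j\}}{A_j}\Big]\quad\text{for almost all }\tau>0. \tag{6}$$

*Proof.* Give the pair $(q,c)\ge0$ a density proportional to $\exp(-\sum_iq_i/n)$ on the cone where $c_j\le q_i$ for all $(i,j)\in E$. Integrating out $q$ leaves a multiple of $e^{-\Lambda(c)}$, so $c\sim\mu$. Integrating out $c$ leaves (4). Given $q$, the vector $c$ is uniform on the box $\prod_j[0,A_j]$. Together with Theorem 4.2, this proves the first claim and (5).

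In this representation, given $q$, the events $\{C_j\le\tau\}$ are independent with probabilities $X_j(\tau)$. The expected matching rate at time $\tau$ is thus
$$\mathbb E[f(\{j:C_j>\tau\})]=\mathbb E[F(X(\tau))],$$
and its integral over $[0,t]$ is $M(t)$. By (5), the right-hand side of (6) has the same integral for every $t$. □

The same representation shows that a typical ranking is nearly as good as the average one. We use the Prékopa–Leindler inequality [21]: if non-negative measurable functions satisfy $u(q)v(q')\le\varphi(\frac{q+q'}2)^2$ for all $q,q'$, then $\int u\int v\le(\int\varphi)^2$. This way of deriving concentration is due to Maurey [18].

**Proposition 4.4.** *For $t>0$ and $d\ge0$,*
$$\mathbb P_\sigma\big(M_\sigma(t)\le M(t)-d\big)\le \exp\Big(-\frac{d^2}{6M(t)}\Big).$$

*Proof.* Fix $t$, abbreviate $X_j=X_j(t)$, and let $H(q)=\sum_jX_j$. Take two points $q,q'$, mark the quantities at $q'$ with a prime, and set $\delta_j=|A_j-A_j'|/(A_j+A'_j)$. Each $A_j$ is concave in $q$, so
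$$\frac{\varphi(q)\varphi(q')}{\varphi(\frac{q+q'}2)^2}\le\prod_j\frac{4A_jA_j'}{(A_j+A'_j)^2}=\prod_j(1-\delta_j^2)\le e^{-\sum_j\delta_j^2}.$$

We claim that for every $\theta\ge0$,
$$(\theta-\theta^2)X_j'-\theta X_j\le\delta_j^2 .$$
This is clear if $X_j'\le X_j$. Otherwise $1<X'_j/X_j\le A_j/A'_j$, which gives $X_j'-X_j\le\delta_j(X'_j+X_j)\le2\delta_jX_j'$. Since $X_j'\le1$, we get $\theta(X'_j-X_j)\le\delta_j^2+\theta^2X'_j$, as claimed.

The Prékopa–Leindler inequality therefore applies to $u=\varphi e^{-\theta H}$ and $v=\varphi e^{(\theta-\theta^2)H}$. By Jensen's inequality and (5), $\int v\ge e^{(\theta-\theta^2)M(t)}$. Hence
$$\mathbb E[e^{-\theta H}]\le e^{-(\theta-\theta^2)M(t)} .$$

Let $Y=|\{j:C_j\le t\}|$. In the representation of Proposition 4.3, given $q$, this is a sum of independent Bernoulli variables with total mean $H$. For $\eta\ge0$ put $\theta=1-e^{-\eta}$, so that $\theta-\theta^2\ge\eta-\frac32\eta^2$. Since $M_\sigma(t)=\mathbb E[Y\mid\sigma]$,
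$$\mathbb E[e^{-\eta M_\sigma(t)}]\le\mathbb E[e^{-\eta Y}]\le\mathbb E[e^{-\theta H}]\le e^{-(\eta-\frac32\eta^2)M(t)} .$$
Markov's inequality with $\eta=d/(3M(t))$ finishes the proof. □

## 5 Performance Guarantees

Substituting $X(\tau)$ into a bound from Section 3 and using (6) gives a sum with one term per ad, and the term for $j$ depends only on $A_j$. The policy's value (5) has the same form. We will average over $\tau$ so that the two terms are proportional for every value of $A_j$.

Call a polynomial $h$ *admissible* if its coefficients are non-negative, $h(0)=0$ and $h(1)=1$. Put $\beta_k=\int_0^1y^kh'(y)\,dy$.

**Lemma 5.1.** *For every admissible $h$ there are a constant $\alpha(h)>0$ and a probability density $w$ on $(0,\infty)$ such that, for all $L>0$,*
$$\alpha(h)\int_0^\infty w(s)\Big[\frac{\mathbf 1\{s<L\}}L+h\big(\min\{1,s/L\}\big)\Big]ds=\min\{1,1/L\}. \tag{7}$$
*If a random variable $I\ge0$ satisfies $\mathbb E[I^{k+1}]=1/(\beta_1\cdots\beta_k)$ for all integers $k\ge0$, then we may take $\alpha(h)=\mathbb E[\min\{I,1\}]$.*

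*Proof.* Consider a process on $[0,\infty)$ that grows at unit speed and has multiplicative jumps. Jumps by a factor $y\in(0,1)$ occur at rate $yh''(y)\,dy$, independently of the state. Integration by parts shows that the total jump rate is $\gamma-1$, where $\gamma=h'(1)$.

Stop the process at an independent exponential time $\zeta$ of mean one. If it starts at $L$, its final value is $J+\Pi L$. Here $J\le\zeta$ is the final value when it starts at zero, and $\Pi>0$ is the product of the jump factors. It follows that
$$\Phi(L)=\mathbb P(J+\Pi L\le1)$$
is non-increasing, with $\Phi(0)>0$ and $\Phi(\infty)=0$.

Conditioning on the first event, which is either a jump or the stop, gives
$$\Phi(L)=\int_L^\infty e^{-\gamma(s-L)}\Big[\mathbf 1\{s\le1\}+\int_0^1\Phi(sy)\,yh''(y)\,dy\Big]ds .$$
So $\Phi$ is Lipschitz, and almost everywhere
$$\Phi'(L)+\mathbf 1\{L\le1\}=\gamma\Phi(L)-\int_0^1\Phi(Ly)\,yh''(y)\,dy=\frac{d}{dL}\int_0^L\Phi(s)\,h'(s/L)\,ds .$$
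Integrate from $0$ to $L$ and divide by $L$ to obtain
$$\frac{\Phi(0)-\Phi(L)}L+\frac1L\int_0^L\Phi(s)\,h'(s/L)\,ds=\min\{1,1/L\}.$$
Set $\alpha(h)=\Phi(0)=\mathbb P(J\le1)$ and $w=-\Phi'/\Phi(0)$. Integrating the second term by parts gives (7).

To identify $\alpha(h)$ we compute the moments of $J$, as is usual for exponential functionals of subordinators [3]. Let $m_k(s)$ be the $k$-th moment at time $s$ of the unstopped process started at zero. For $k\ge1$,
$$m_k'=k\,m_{k-1}-m_k\int_0^1(1-y^k)\,yh''(y)\,dy=k\,m_{k-1}-\big((k+1)\beta_k-1\big)m_k .$$
Multiplying by $e^{-s}$ and integrating gives $(k+1)\beta_k\,\mathbb E[J^k]=k\,\mathbb E[J^{k-1}]$. Therefore
$$\mathbb E[J^k]=\frac1{(k+1)\beta_1\cdots\beta_k}=\frac{\mathbb E[I^{k+1}]}{k+1}=\int_0^\infty s^k\,\mathbb P(I>s)\,ds .$$
Since $J\le\zeta$, its law is determined by its moments. So $J$ has density $\mathbb P(I>s)$, and $\mathbb P(J\le1)=\mathbb E[\min\{I,1\}]$. □

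For $h(y)=y$ there are no jumps, and $w(s)$ is proportional to $e^s$ on $[0,1]$. This is the exponential weight familiar from the primal-dual analysis of the uniformly random order [7].

**Proposition 5.2.** *Let $h$ be admissible and $T>0$. If a number $b$ satisfies $b\le TF(x)+\sum_jh(x_j)$ for every symmetric $x$, then $M(T)\ge\alpha(h)\,b$.*

*Proof.* Put $L_j=A_j/T$. Apply the hypothesis to $x=X(sT)$, take expectations, and use (6). For almost every $s>0$,
$$b\le\sum_j\mathbb E\Big[\frac{\mathbf 1\{s<L_j\}}{L_j}+h\big(\min\{1,s/L_j\}\big)\Big].$$
Multiply by $\alpha(h)w(s)$ and integrate over $s$. All terms are non-negative, so we may exchange the integral and the expectation. By (7) and (5),
$$\alpha(h)\,b\le\sum_j\mathbb E[\min\{1,T/A_j\}]=M(T).\qquad\square$$

We can now prove the main result.

**Theorem 5.3.** *Let $\alpha=1-\frac{1336}{105}e^{-4}=0.76695\ldots$ On every graph, the volume ranking $\sigma$ has the following properties.*

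*(a) Under Poisson arrivals, $M(t)\ge\alpha\,\nu(t)$ for every $t>0$.*

*(b) For every number of arrivals $T\ge1$,*
$$\mathbb E_\sigma[\mathrm{ALG}_T(\sigma)]\ge\alpha\Big(1-\frac1{\sqrt{2\pi T}}\Big)\mathrm{OPT}_T .$$

*(c) With probability at least $0.58$, the ranking $\sigma$ satisfies*
$$\mathrm{ALG}_T(\sigma)\ge\alpha\,\mathrm{OPT}_T-5\sqrt{\mathrm{OPT}_T\ln(2\,\mathrm{OPT}_T+2)}-1$$
*simultaneously for all $T\ge1$. Any such ranking has $\mathrm{ALG}_T(\sigma)\ge0.766\,\mathrm{OPT}_T-K$ for all $T$, where $K$ is an absolute constant.*

*Proof.* Take $h(y)=(2y^2+y^8)/3$. Propositions 3.2 and 5.2 and Lemma 3.3 give $M(t)\ge\alpha(h)\nu(t)$. For this polynomial,
$$\beta_k=\frac23\cdot\frac2{k+2}+\frac13\cdot\frac8{k+8}=\frac{4(k+4)}{(k+2)(k+8)} .$$
Let $G$ have the Gamma distribution with shape 8 and scale 1, and let $W$ be an independent Beta$(2,2)$ variable. Then $I=GW/4$ has mean one and $\mathbb E[I^{k+1}]/\mathbb E[I^k]=1/\beta_k$. Lemma 5.1 gives $\alpha(h)=\mathbb E[\min\{I,1\}]$.

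Since $\mathbb P(W>y)=1-3y^2+2y^3$ on $[0,1]$,
$$\mathbb E[\min\{I,1\}\mid G]=\begin{cases}G/8,&G\le4,\\ 1-16G^{-2}+32G^{-3},&G>4.\end{cases}$$
Let $D$ be Poisson with mean 4. A Gamma variable with integer shape $k$ exceeds 4 with probability $\mathbb P(D<k)$. Thus
$$\begin{aligned}\alpha(h)&=\mathbb P(D\ge9)+\mathbb P(D\le7)-\frac{16}{42}\,\mathbb P(D\le5)+\frac{32}{210}\,\mathbb P(D\le4)\\&=1-e^{-4}\,\frac{512+5144-1648}{315}=\alpha .\end{aligned}$$
This proves (a), and (b) follows from Lemma 2.1.

For (c), note that $M$ is continuous and non-decreasing, starts at zero, and tends to $m$ without reaching it. For $k=1,\dots,m-1$, let $t_k$ be the first time with $M(t_k)=k$. By Proposition 4.4, the inequality
$$M_\sigma(t_k)\ge k-\sqrt{12k\ln(2k)} \tag{8}$$
fails with probability at most $1/(4k^2)$. These probabilities sum to less than $0.42$.

Suppose (8) holds for all $k$. Fix $T$, and write $b=\mathrm{OPT}_T$ and $k=\lfloor M(T)\rfloor$. Lemma 2.1 gives $k\le M(T)\le b$. If $k\ge1$ then $t_k\le T$, so
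$$\mathrm{ALG}_T(\sigma)\ge M_\sigma(T)\ge M(T)-1-\sqrt{12\,b\ln(2b+2)} .$$
If $k=0$, the same bound holds because its right-hand side is negative.

By (a), Lemma 2.1 and $b\le T$, we have $M(T)\ge\alpha b-\sqrt b$. The first inequality in (c) follows because $\sqrt{12}+1/\sqrt{\ln2}<5$. Finally, since $\alpha>0.766$, the function $5\sqrt{b\ln(2b+2)}+1-(\alpha-0.766)b$ is bounded above on $b\ge0$. We take its supremum as $K$. □

The same policy gives a tight result relative to the max-flow relaxation. A group of $B$ ads models an advertiser who can be served $B$ times, and the ranking orders the individual copies.

**Theorem 5.4.** *If every group has at least $B$ ads, then for every $T\ge1$ the volume ranking satisfies*
$$\mathbb E_\sigma[\mathrm{ALG}_T(\sigma)]\ge\Big(1-\frac{e^{-B}B^B}{B!}\Big)\mathrm{LP}_T .$$
*No policy guarantees a larger factor on all such instances.*

*Proof.* Take $h(y)=y^B$, so that $\beta_k=B/(B+k)$. Lemma 5.1 applies with $I=G/B$, where $G$ is now Gamma with shape $B$ and scale 1. For $D$ Poisson with mean $B$,
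$$\alpha(h)=\frac{\mathbb E[\min\{G,B\}]}B=\frac{\mathbb E[\min\{D,B\}]}B=1-\frac{e^{-B}B^B}{B!}.$$
The guarantee follows from Propositions 3.1 and 5.2 and Lemma 2.1.

For tightness, take $B$ ads that are all adjacent only to the same one of the $n$ types, and let $T=Bn$. Then $\mathrm{LP}_T=B$. The number of arrivals of that type converges in law to $D$ as $n\to\infty$, so $\mathrm{OPT}_T\to\mathbb E[\min\{D,B\}]$. □

The factor in Theorem 5.4 is already known for policies that are not rankings. For instance, it is attained by routing impressions at random according to an optimal flow; see also [8]. The theorem shows that one random order, drawn without knowing $T$, attains it as well.

## 6 Conclusions

For the cardinality objective with a known distribution, one permutation of the ads is asymptotically 0.766-competitive at all horizons. This is more than 93% of the best ratio available to policies that may react to every match.

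The main question we leave open is whether some ranking attains $1-e^{1-e}$. Sharpening Lemma 3.3 appears to gain little. A numerical estimate, which we have not certified, puts the limit of that approach near 0.772. Our analysis treats every value of $A_j$ separately, so a larger improvement may come from using the log-concavity of (4) to restrict the distribution of $A_j$.

A second question is whether the guarantee extends to weights on the ads. Such an extension would show that mixtures of rankings approximate, within the same factor, every achievable vector of the ads' matching probabilities.

## References

[1] I. Adan and G. Weiss, *A loss system with skill-based servers under assign to longest idle server policy*, Probability in the Engineering and Informational Sciences **26** (2012), 307–321.

[2] S.A. Berezner, C.F. Kriel, and A.E. Krzesinski, *Quasi-reversible multiclass queues with order independent departure rates*, Queueing Systems **19** (1995), 345–359.

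[3] J. Bertoin and M. Yor, *Exponential functionals of Lévy processes*, Probability Surveys **2** (2005), 191–212.

[4] T. Bonald and C. Comte, *Balanced fair resource sharing in computer clusters*, Performance Evaluation **116** (2017), 70–83.

[5] B. Brubach, K.A. Sankararaman, A. Srinivasan, and P. Xu, *New algorithms, better bounds, and a novel model for online stochastic matching*, Proceedings of ESA, 2016.

[6] F. Chierichetti, M. Giacchini, A. Panconesi, and A. Vattani, *A new impossibility result for online bipartite matching problems*, Proceedings of ICALP, 2025.

[7] N.R. Devanur, K. Jain, and R.D. Kleinberg, *Randomized primal-dual analysis of RANKING for online bipartite matching*, Proceedings of SODA, 2013.

[8] N.R. Devanur, B. Sivan, and Y. Azar, *Asymptotically optimal algorithm for stochastic adwords*, Proceedings of EC, 2012.

[9] P. Dütting, M. Feldman, and M. Molina, *Optimal online stochastic matching*, arXiv:2610.19866, 2026.

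[10] M. Dyer, A. Frieze, and R. Kannan, *A random polynomial-time algorithm for approximating the volume of convex bodies*, Journal of the ACM **38** (1991), 1–17.

[11] J. Feldman, A. Mehta, V. Mirrokni, and S. Muthukrishnan, *Online stochastic matching: Beating $1-1/e$*, Proceedings of FOCS, 2009, pp. 117–126.

[12] T.E. Harris, *A lower bound for the critical probability in a certain percolation process*, Proceedings of the Cambridge Philosophical Society **56** (1960), 13–20.

[13] Z. Huang, X. Shu, and S. Yan, *The power of multiple choices in online stochastic matching*, Proceedings of STOC, 2022.

[14] P. Jaillet and X. Lu, *Online stochastic matching: New algorithms with better bounds*, Mathematics of Operations Research **39** (2014), 624–646.

[15] C. Karande, A. Mehta, and P. Tripathi, *Online bipartite matching with unknown distributions*, Proceedings of STOC, 2011.

[16] R.M. Karp, U.V. Vazirani, and V.V. Vazirani, *An optimal algorithm for on-line bipartite matching*, Proceedings of STOC, 1990, pp. 352–358.

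[17] M. Mahdian and Q. Yan, *Online bipartite matching with random arrivals: An approach based on strongly factor-revealing LPs*, Proceedings of STOC, 2011, pp. 597–606.

[18] B. Maurey, *Some deviation inequalities*, Geometric and Functional Analysis **1** (1991), 188–197.

[19] J.-C. Mourrat, *Nonconvex interactions in mean-field spin glass models*, Probability and Mathematical Physics **2** (2021), 281–339.

[20] B. Peng and Z.G. Tang, *Harmonic Ranking for edge-weighted oblivious matching*, arXiv:2608.12176, 2026.

[21] A. Prékopa, *On logarithmic concave measures and functions*, Acta Scientiarum Mathematicarum (Szeged) **34** (1973), 335–343.

[22] A. Torrico, S. Ahmed, and A. Toriello, *A polyhedral approach to online bipartite matching*, Mathematical Programming **172** (2018), 443–465.
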